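# The exact frontier for learning hidden Markov models with many letters and any number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate, constant included, the sample size at which a hidden Markov model (HMM) with any fixed number of hidden states and a large alphabet of size $K$ becomes learnable. If $A_j$ is the normalised covariance matrix of two observations $j$ steps apart, this size is $n^\star=K/\|\sum_{j\ne0}A_j\otimes A_j\|$. When the emission distributions approach one another, we compute the exact asymptotic minimax risk for the $A_j$ at every multiple of $n^\star$. It is attained in polynomial time, without knowing the transition matrix or the letter frequencies. In this regime the transition matrix is unlearnable below $n^\star$, and generically it is estimated just above $n^\star$ at a rate free of $K$. At a fixed distance from independence, with uniform letter frequencies, our estimator still succeeds above $n^\star$ and low-degree tests fail below it, although a rare state can make exhaustive search succeed far earlier.

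## I. Introduction

### A. Context and motivation

The populations underlying an HMM can be recovered without being modelled, but only because the observations are dependent. Abraham, Gassiat and Naulet [1] asked how much dependence is needed. For two hidden states they found the minimax rates near independence, up to constants depending on the alphabet size $K$. Their sequel [2] identifies the main obstacle when the space of observations is large: one must first find a direction along which the populations differ.

For fixed $K$, learning becomes possible gradually, and the frontier is only defined up to constants. We show that for large $K$ the search for separating directions produces a phase transition, and we compute it for any number of states.

### B. Contribution

Theorems 1 and 2 give the exact minimax risk for the dependence structure as the emission distributions merge. It is expressed through a matrix fixed point equation, and it beats the risk of ignoring dependence exactly when $n>n^\star$. Theorem 3 shows that the transition matrix has an all-or-nothing behaviour at the same point. Theorem 4 concerns computation away from independence.

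The main new tool is a way of reaching a sharp threshold from second moments alone. A polynomial of constant degree in the lagged pair counts confines the learnable signal to a small fraction of the $K$ dimensions. Fresh data then halve the dimension repeatedly, at a summable cost. No bound on the operator norm of a sparse random matrix is needed, which lets us treat arbitrary letter frequencies.

### C. Related work

Huang, Kakade, Kong and Valiant [4] proved that order $K$ observations are necessary and sufficient for a symmetric two-state HMM with well-separated emissions. Clustering in block Markov chains is studied in [5], and high-dimensional two-state Gaussian HMMs in [6], [7]. These works do not give the constant at which learning starts, or the exact risk near it.

The condition $n>n^\star$ is an analogue of the Kesten–Stigum condition for block models [8]–[10], and our polynomial is a relative of the self-avoiding walk statistics of [9], [11]. Equation (3) below has the form of the state evolution of the Gaussian matrix tensor product model [12], [13]. Our weights are the ones suggested by linearised message passing, which gives sharp spectral thresholds for Gaussian multi-view models in [14].

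Proving an algorithm optimal by integrating its error along the signal strength is the area argument used by Deshpande and Montanari [15]. Our second moment and exhaustive search arguments follow the pattern of [16], and our notion of degree is that of [17]. Conditional hardness for HMMs with more states appears in [18].

### D. Organisation of the paper

Sections II and III contain the setting and the main results. Section IV studies the reduced parameter. Sections V and VI state the intermediate upper and lower bounds, and Section VII lists open questions. The proofs are in Section VIII.

### E. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. The orthogonal projection onto $V$ is $\Pi_V$, and $(M)_p=M(M-1)\cdots(M-p+1)$. Quotients and roots of vectors are entrywise. Limits are as $K\to\infty$.

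## II. Setting

Let $(X_t)$ be a stationary irreducible aperiodic chain on $J\ge2$ states, with transition matrix $Q$ and invariant law $\pi$. Given the chain, the $Y_t\in\{1,\dots,K\}$ are independent with densities $f_{X_t}$. We observe $Y_1,\dots,Y_n$. Put $d=J-1$ and $\mu=\sum_x\pi_xf_x$, assumed positive, and let $m_x=(f_x-\mu)/\sqrt\mu$. For $j\ge1$ define

$$A_j=\Big(\frac{\mathbb P(Y_0=y,Y_j=y')-\mu(y)\mu(y')}{\sqrt{\mu(y)\mu(y')}}\Big)_{y,y'}=\sum_{x,x'}\pi_xQ^j_{xx'}m_xm_{x'}^\top,\tag{1}$$

and $A_{-j}=A_j^\top$. We use the chi-square type loss

$$\mathcal L=\frac nK\sum_{j\ge1}\|\hat A_j-A_j\|_F^2 .$$

Since $\sum_x\pi_xm_x=0$, all the $m_x$ lie in the range of an isometry $\Psi\in\mathbb R^{K\times d}$. The *reduced parameter* is the sequence $a$ of matrices $a_j=\sqrt{n/K}\,\Psi^\top A_j\Psi$. On $d\times d$ matrices define

$$\mathcal T(H)=\sum_{j\ne0}a_jHa_j^\top,\qquad \mathcal G(H)=\tfrac12\langle H,\mathcal T(H)\rangle,\qquad \tau=\|\mathcal T\|=\frac n{n^\star}.\tag{2}$$

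The map $\mathcal T$ is self-adjoint and preserves the semidefinite order. Let $\Sigma$ be the largest positive semidefinite solution of

$$\Sigma=I-(I+\mathcal T(\Sigma))^{-1}.\tag{3}$$

Lemma 2 shows that it exists and that $\mathcal G(\Sigma)>0$ exactly when $\tau>1$. The estimator $\hat A_j=0$, which declares the data independent, has loss $\mathcal G(I)$.

Fix $L\in(0,1)$ and $B\ge1$. We assume that $Q$ has absolute spectral gap at least $L$, that $f_x\le B\mu$, and that $\tau\le B$. Let

$$\omega=\sup_{s<t<u}\ \max_{y,y',y''}\Big|\frac{\mathbb P(Y_s=y,Y_t=y',Y_u=y'')}{\mu(y)\mu(y')\mu(y'')}-1\Big|.$$

We consider two classes.

- **(N)** Near independence: $\mu$ is arbitrary and unknown, $\omega\le B/\log K$, and $n\ge K(\log K)^2/B$.
- **(U)** Uniform letter frequencies: $\mu$ is uniform, $\omega$ is unrestricted, and $n\ge K/B$.

Each of the three routes to independence in [1] makes $\omega$ small: a rare state, a nearly independent chain, or emissions that are close in ratio. The conditions on $n$ hold automatically, up to the value of $B$, when $\tau\ge1$.

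For exact statements we fix the geometry of the model. A *shape* is a pair $(Q,z)$ with $z_1,\dots,z_J\in\mathbb R^d$ and $\sum_x\pi_xz_x=0$. Let $\Theta(Q,z,\zeta)$ consist of the HMMs with transition matrix $Q$ and $m_x=\zeta\Psi z_x$ for some isometry $\Psi$, in one of two regimes.

- *Merging regime:* $\zeta\log K\to0$, $\mu$ is arbitrary, and $|f_x/\mu-1|\le(\log K)^{-1/2}$.
- *Fixed regime:* $\zeta=1$ and $\mu$ is uniform.

We take $n=\lfloor cK\zeta^{-4}\rfloor$ with $c>0$ fixed. The merging regime lies in (N), because there $\omega\le4/\log K$, and the fixed regime lies in (U). In both, $a_j\to\sqrt c\,a_j^\circ$, where $a_j^\circ=\mathbb E[z_{X_0}z_{X_j}^\top]$. In statements about shapes, $\tau$, $\mathcal G$ and $\Sigma$ refer to this limit.

## III. Main results

**Theorem 1.** *Fix $J,L,B$ and $\eta>0$. For each of the two classes there is an estimator, computable in $O(n+K^3\log K)$ operations, such that for all large $K$ and every model in the class,*

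$$\mathbb E\mathcal L\le\mathcal G(I)-\mathcal G(\Sigma)+\eta\ \text{ in (N)},\qquad \mathbb E\mathcal L\le\mathcal G(I)-c_0\,\mathcal G(\Sigma)+\eta\ \text{ in (U)}.$$

*Here $c_0>0$ depends only on $J,L,B$, and a singular value decomposition counts as $O(K^3)$ operations.*

**Theorem 2.** *In the merging regime, for every shape and every $c>0$,*

$$\inf_{\hat A}\ \sup_{\Theta(Q,z,\zeta)}\mathbb E\mathcal L\ \longrightarrow\ \mathcal G(I)-\mathcal G(\Sigma).$$

The infimum allows unlimited computation and knowledge of $Q$, $z$ and $\zeta$. By Theorem 1, none of these helps. Neither theorem has a rank condition.

For illustration, take $J=2$ with switching probabilities $p,q$. Following [1], put $\phi_1=(q-p)/(p+q)$, $\phi_2=1-p-q$ and $r=\frac14(1-\phi_1^2)\phi_2\phi_3^2$, where now $\phi_3=\|m_1-m_2\|$. Then $A_j=r\phi_2^{j-1}\Psi\Psi^\top$, so

$$n^\star=\frac{K(1-\phi_2^2)}{2r^2},\qquad \Sigma=\Big(1-\frac1\tau\Big)_+ .$$

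The minimax risk is $\tau/2$ for $\tau\le1$ and $1-1/(2\tau)$ for $\tau>1$.

We turn to the transition matrix. Errors are measured up to relabelling of the states.

**Theorem 3.** *Let $\mathcal C$ be a compact set of shapes in which $Q$ is invertible and the $z_x$ span $\mathbb R^d$. Let $\Theta=\bigcup_{\mathcal C}\Theta(Q,z,\zeta)$ and $\alpha>0$.*

1. *In either regime, suppose that $\Sigma$ is nonsingular for every shape in $\mathcal C$. Then there are a constant $C$ and a polynomial time estimator with*
$$\limsup\ \sup_\Theta\ \mathbb P\Big(\|\hat Q-Q\|>\frac{C}{\sqrt n\,\zeta^3}\Big)\le\alpha .$$
2. *In the merging regime, suppose that $\tau<1$ on $\mathcal C$ and that $\mathcal C$ contains infinitely many matrices $Q$. Then for some $\epsilon>0$,*
$$\liminf\ \inf_{\hat Q}\ \sup_\Theta\ \mathbb P(\|\hat Q-Q\|>\epsilon)\ge1-\alpha.$$

*Remark.* By Lemma 2, if the $a_j$ have no common nontrivial invariant subspace, then $\Sigma$ is nonsingular as soon as $\tau>1$. This is automatic for $J=2$. For $J\ge3$ it is generic: it suffices that the symmetric part of $a_1$ have simple eigenvalues and that, in its eigenbasis, the antisymmetric part have no zero off-diagonal entry. Generically, then, all the states become learnable at once.

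The rate in part 1 has the same dependence on $n$ and $\zeta$ as in [1]. In the merging regime it tends to zero when $K\zeta^2\to\infty$, so the sample complexity for $Q$ is then $(1+o(1))n^\star$ at all sufficiently fine fixed accuracies.

For the last result, fix a *base* HMM with uniform frequencies on $K_0$ letters. Let $\sigma:\{1,\dots,K\}\to\{1,\dots,K_0\}$ have fibres of equal size. Define $\mathbb P_\sigma$ by running the base model and replacing each symbol by a uniform letter of its fibre. With $n=\lfloor cK\rfloor$ this model is in (U), so Theorem 1 improves on the trivial estimator when $\tau>1$.

Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\sigma$, and $\mathbb P_0$ the law of i.i.d. uniform letters. A statistic has *degree at most $k$* if it is a sum of functions each depending on at most $k$ observations.

**Theorem 4.**

1. *If $\tau<1$, there are $\gamma,C>0$ such that every statistic $T$ of degree at most $\gamma K$ satisfies $|\bar{\mathbb E}T-\mathbb E_0T|\le C\sqrt{\mathrm{Var}_0T}$.*
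2. *For every small $\delta>0$ there are a two-state base model on $\{\pm1\}$ with $\pi=(1-\delta,\delta)$, a value of $c$ with $\tau=O(\delta\log(1/\delta))$, and $\epsilon>0$ with the following property. Maximising the likelihood over $\sigma$ tests $\mathbb P_0$ against all the $\mathbb P_\sigma$ with vanishing errors, and the maximiser satisfies $\mathbb P_\sigma(|\langle\hat\sigma,\sigma\rangle|\ge\epsilon K)\to1$.*

The routes to independence therefore differ. Merging emissions leave no gap between statistics and computation. A rare persistent state opens an arbitrarily large gap between exhaustive search and low-degree tests.

## IV. The reduced parameter

Put $\rho=1-L/2$ and $\bar Q=Q-\mathbf 1\pi^\top$. Constants $C$ depend only on $J,L,B$, or on the shapes under consideration.

**Lemma 1.** *For $j\ge1$ we have $\|\bar Q^j\|\le C\rho^j$ and $\|A_j\|\le C\rho^j$. Moreover $a$ lies in the set*
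$$\mathcal A=\{a:\ a_{-j}=a_j^\top,\ \|a_j\|_F\le C_0\rho^{|j|}\},$$
*which is compact in $\ell^1$, where $C_0=C_0(J,L,B)$.*

**Lemma 2.** *Let $\mathcal F(H)=I-(I+\mathcal T(H))^{-1}$.*

1. *Equation (3) has a solution $\Sigma$ which dominates every $H$ with $0\preceq H\preceq\mathcal F(H)$.*
2. *If $\tau\le1$ then $\Sigma=0$. If $\tau>1$ then $\mathcal G(\Sigma)>0$.*
3. *The range of $\Sigma$ is invariant under every $a_j$.*
4. *For $\eta>0$ and all $a'$ near $a$, we have $\Sigma(a')\preceq\Sigma(a)+\eta I$.*

For a shape, let $\mathcal T^\circ$ and $\mathcal G^\circ$ be built from $a^\circ$. Let $\Sigma_s$ be the largest solution of (3) for $s\mathcal T^\circ$, and put $v(s)=\mathcal G^\circ(I)-\mathcal G^\circ(\Sigma_s)$. The limit in Theorem 2 is $c\,v(c)$.

**Lemma 3.** *The map $s\mapsto\Sigma_s$ is continuous and nondecreasing, and as $c\to\infty$,*
$$\int_0^cv(s)\,ds=-\log\det(I-\Sigma_c)+O(1/c).$$

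## V. Upper bounds

**Features.** In (N), let $\bar\mu$ be the empirical law of the first $N_0=\lfloor n(\log K)^{-1/4}\rfloor$ observations, and put $\hat\mu=\bar\mu+(\log K)^{5/4}/N_0$. In (U), put $\bar\mu=\hat\mu=\mu$. With $e_y$ the coordinate vectors, define
$$\xi_t=(e_{Y_t}-\bar\mu)/\sqrt{\hat\mu},\qquad D=\mathrm{diag}\sqrt{\mu/\hat\mu}.$$
Holding $\bar\mu$ fixed, put $u=\mathbb E\xi_0$, $G=\mathbb E\xi_0\xi_0^\top$ and $\tilde A_j=\mathbb E\xi_0\xi_j^\top$. For $j\neq0$ the matrix $\tilde A_j$ has rank at most $J$.

**Lemma 4.** *On an event of probability $1-o(1)$, we have $\|u\|=o(1)$, $G\preceq(1+o(1))I$, and, for all $j\ne0$,*
$$\|(D-I)A_j\|_F+\|\tilde A_j-A_j\|_F=o(\sqrt{K/n}).$$

We cut the remaining data into *stretches* separated by gaps of length $\lceil\sqrt K\rceil$. A stretch of $N$ consecutive times gives
$$\bar A_j=\frac1N\sum_t\xi_t\xi_{t+j}^\top,\qquad \Delta_j=\bar A_j-\tilde A_j.$$
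Each construction below uses $O(\log K)$ stretches. By Lemma 1, their joint law with the first $N_0$ observations is within $o(1)$ of a product in total variation. We therefore treat them as independent and condition on $\bar\mu$, on the event of Lemma 4. This changes probabilities and expectations of bounded variables by $o(1)$, and we transfer nothing else to the original model.

**First reduction.** A *design* consists of numbers $\beta,\kappa\in(0,1/2)$, positive integers $R$ and $\ell<M$, and $d\times d$ matrices $W_j$ for $|j|\le R$. None of these depends on $K$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on the design, but are uniform over the class.

Take $M$ stretches of length $N=\lfloor(1-2\beta)n/M\rfloor$, and define linear maps on $\mathbb R^{K\times d}$ by

$$\mathcal M_i(U)=\sqrt{\frac nK}\sum_{0<|j|\le R}\bar A_j^{(i)}UW_j,\qquad \Phi(U)=\frac1{(M)_\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}\mathcal M_{i_1}\cdots\mathcal M_{i_\ell}(UW_0).$$

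The first $\lfloor\kappa K\rfloor$ left singular vectors of $\Phi$ are $K\times d$ matrices. Let $V_0$ be the span of their columns, so that $\dim V_0\le d\kappa K$. Put $\hat\Sigma=\Psi^\top\Pi_{V_0}\Psi$.

Let $b=0$ in (N). In (U), let $b=b(J,L,B)$ be an upper bound for $\sum_{j\ne0}\|A_j\|$.

**Proposition 1.** *Fix $a\in\mathcal A$, with associated $\Sigma$ and $\mathcal G$, and fix $\eta,\kappa_0\in(0,1)$. There are a design with $\kappa=\kappa_0\beta$ and a neighbourhood $\mathcal U$ of $a$ such that the following hold for large $K$ and every model with reduced parameter in $\mathcal U$.*

1. $\mathbb E\hat\Sigma\succeq\Sigma/(1+b)-C\eta^{1/6}I$.
2. $\mathbb E\mathcal G(\hat\Sigma)\ge\mathcal G(\Sigma)/(1+b)^2-C\eta^{1/6}$.
3. *If $\Sigma\succeq\lambda I$ with $\lambda>0$, then $\mathbb P(\hat\Sigma\succeq\alpha\lambda^2I)\ge1-C(\alpha+\eta/\lambda^2)$ for all $\alpha>0$.*

**Halving.** Fix a lag $j$, and put $k_i=2^{-i}d\kappa K$. While $k_i\ge8J$, take a fresh stretch of length $N_i=\lfloor\beta n/(2(i+1)^2)\rfloor$. Let $V_{i+1}$ be spanned by the first $\lfloor k_i/4\rfloor$ left and right singular vectors of $\Pi_{V_i}\bar A_j\Pi_{V_i}$, viewed as a map on $V_i$. If there are fewer, take them all. Then $\dim V_i\le k_i$, and the last space $V'_j$ has dimension below $8J$.

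**Proposition 2.** *For a constant $C_j$ not depending on the design,*
$$\frac nK\,\mathbb E\big\|\Pi_{V_0}\tilde A_j\Pi_{V_0}-\Pi_{V'_j}\tilde A_j\Pi_{V'_j}\big\|_F^2\le C_j\,\frac\kappa\beta .$$

**The estimator.** Take a finite list of designs and a maximal lag $R_0$. Run every design on the same data, and let $\hat V$ be the sum of the spaces $V_j'$ over the designs and over $1\le j\le R_0$. Its dimension is bounded.

If $\beta_*$ is the smallest $\beta$ in the list, a last stretch of length $\lfloor\beta_*n/2\rfloor$ remains unused. For $j\le R_0$, let $\hat A_j$ be $\Pi_{\hat V}\bar A_j\Pi_{\hat V}$, computed on that stretch and projected onto the Frobenius ball of radius $C_0\sqrt{K/n}$. For $j>R_0$ put $\hat A_j=0$.

## VI. Lower bounds

In the merging regime we use the following prior. Take $\mu$ uniform. Draw $\Psi$ uniformly among isometries into $\mathbf 1^\perp$, conditioned on all its entries being at most $C\sqrt{\log K/K}$ in absolute value. For large $C$ this event has probability $1-o(1)$. Set
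$$f_x=(1+g_x)/K,\qquad g_x=\sqrt K\,\zeta\Psi z_x .$$
Then $|g_x|\le\gamma_K:=C'\zeta\sqrt{\log K}$, so for large $K$ the prior is carried by $\Theta(Q,z,\zeta)$. Note that $\gamma_K^2=o(\zeta)$.

With $n(s)=\lfloor sK\zeta^{-4}\rfloor$, define the normalised Bayes risk
$$e_K(s)=\zeta^{-4}\sum_{j\ge1}\mathbb E\big\|A_j-\mathbb E[A_j\mid Y_{1:n(s)}]\big\|_F^2 .$$

**Proposition 3.** *For each $c>0$, the mutual information satisfies*
$$-\log\det(I-\Sigma_c)-o(1)\le\frac2K\,\mathrm I(\Psi;Y_{1:n(c)})\le\int_0^ce_K(s)\,ds+o(1).$$

Theorem 1 gives $e_K\le v+o(1)$, and Lemma 3 then leaves no room between these two bounds as $c\to\infty$. This is how Theorem 2 is proved.

The other lower bounds use a second moment. For independent copies $X,X'$ of the chain, put
$$\Gamma_n(\Omega)=\mathbb E\prod_{t=1}^n\big(1+z_{X_t}^\top\Omega\,z_{X'_t}\big).$$

**Lemma 5.** *For all sufficiently small complex matrices $\Omega$,*
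$$|\Gamma_n(\Omega)|\le C\exp\Big\{n\big(\tfrac12\|\mathcal T^\circ\|+C\|\Omega\|_F\big)\|\Omega\|_F^2\Big\}.$$
*This holds uniformly on compact sets of shapes, with the $z_x$ in any fixed dimension.*

## VII. Conclusions and future directions

On a large alphabet, the single number $\|\sum_{j\ne0}A_j\otimes A_j\|$ locates the frontier of [1] as the emissions merge, for any number of states. All lags contribute to it.

Our results are asymptotic in $K$ with $J$ and $L$ fixed. The list of designs comes from a compactness argument, so the constants in the running time are not practical. Theorem 4 is evidence of hardness, not a proof that every efficient algorithm fails. At a fixed distance from independence we have not determined the exact risk, the information-theoretic threshold, or the effect of unknown letter frequencies.

## VIII. Proofs

### A. Proofs for Section IV

*Proof of Lemma 1.* The $J\times J$ matrices with entries bounded by $2^J$ and spectral radius at most $1-L$ form a compact set. Their resolvents are uniformly bounded on the circle of radius $\rho$, so by Cauchy's formula their $j$th powers have norm at most $C\rho^j$. This applies to $\bar Q$ and to the companion matrix of its characteristic polynomial.

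In (1) we may replace $Q^j$ by $\bar Q^j$, and $\|m_x\|^2\le B$. This bounds $\|A_j\|$. By the Cayley–Hamilton theorem, $(a_j)_{j\ge1}$ satisfies the linear recursion given by the companion matrix. Hence $\|a_j\|_F\le C\rho^j\max_{1\le i\le J}\|a_i\|_F$. Finally, $\sum_{i\ne0}\|a_i\|_F^2=\langle I,\mathcal T(I)\rangle\le dB$. ∎

*Proof of Lemma 2.* The map $\mathcal F$ is continuous and monotone on the semidefinite cone, with values between $0$ and $I$. Thus $\mathcal F^k(I)$ decreases to a fixed point $\Sigma$. If $0\preceq H\preceq\mathcal F(H)$, then $H\preceq\mathcal F^k(I)$ for all $k$. This proves part 1.

Equation (3) can be written
$$\mathcal T(\Sigma)=\Sigma(I-\Sigma)^{-1}.\tag{4}$$
If $\Sigma\ne0$, then $2\mathcal G(\Sigma)>\|\Sigma\|_F^2$, so $\tau>1$. Conversely, the spectral radius of a map preserving a proper cone has an eigenvector in that cone. So $\mathcal T(H)=\tau H$ for some nonzero $H\succeq0$. If $\tau>1$, then $\mathcal F(\epsilon H)\succeq\epsilon H$ for small $\epsilon$, whence $\Sigma\ne0$. This proves part 2.

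Part 3 follows from $a_j\Sigma a_j^\top\preceq\Sigma(I-\Sigma)^{-1}$. For part 4, every limit point of $\Sigma(a')$ as $a'\to a$ solves (3) for $a$, so it is dominated by $\Sigma(a)$. ∎

*Proof of Lemma 3.* Monotonicity and right continuity follow from parts 1 and 4 of Lemma 2. For left continuity at $c$, fix $\alpha\in(0,1)$. By (4), the matrix $H=\alpha\Sigma_c$ satisfies $H\preceq\mathcal F(H)$ for $s\mathcal T^\circ$ provided
$$\frac sc\ge\frac{1-\lambda}{1-\alpha\lambda}$$
for every positive eigenvalue $\lambda$ of $\Sigma_c$. This holds for $s$ near $c$, and then $\Sigma_s\succeq\alpha\Sigma_c$.

Define
$$\mathcal I(s,H)=\tfrac s2\langle I-H,\mathcal T^\circ(I-H)\rangle+\log\det(I+s\mathcal T^\circ(H)).$$
At $H=\Sigma_s$, its gradient in $H$ vanishes by (3). Its derivative in $s$ there is
$$\tfrac12\langle I-\Sigma_s,\mathcal T^\circ(I-\Sigma_s)\rangle+\langle I-\Sigma_s,\mathcal T^\circ(\Sigma_s)\rangle=v(s).$$
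The path $\Sigma_s$ is continuous and of bounded variation, so the chain rule gives
$$\int_0^cv=\mathcal I(c,\Sigma_c)=c\,\mathcal G^\circ(I-\Sigma_c)-\log\det(I-\Sigma_c).$$

Let $\Pi$ project onto the range of $\mathcal T^\circ(I)$. Then $a_j^\circ=\Pi a_j^\circ\Pi$, and $\mathcal T^\circ(\Pi)\succeq c_1\Pi$ for some $c_1>0$. For $c\ge2/c_1$, Lemma 2 gives $\Sigma_c\succeq\Pi/2$, and then (3) gives $\Pi(I-\Sigma_c)\Pi=O(1/c)$. Hence $\mathcal G^\circ(I-\Sigma_c)=O(c^{-2})$. ∎

### B. Proof of Lemma 4

The vectors $\xi_t^\circ=(e_{Y_t}-\mu)/\sqrt\mu$ are centred, have covariance at most $I$, and satisfy $\mathbb E\xi_0^\circ\xi_j^{\circ\top}=A_j$. This settles (U). In (N) we have $\xi_t=D\xi_t^\circ+u$ with $u=(\mu-\bar\mu)/\sqrt{\hat\mu}$, so
$$G\preceq D^2+uu^\top,\qquad\tilde A_j=DA_jD+uu^\top.\tag{5}$$

The chain $(X_t,Y_t)$ has bounded mixing time. Bernstein's inequality for such chains [19, Theorem 3.4 and Proposition 3.4] gives
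$$\mathbb P(N_0|\bar\mu(y)-\mu(y)|\ge w)\le2\exp\Big\{-\frac{w^2}{C(N_0\mu(y)+w)}\Big\}.$$
Put $t_0=(\log K)^{5/4}$ and $\nu=\mu+t_0/N_0$. By a union bound, with probability $1-o(1)$ we have, at every letter,
$$|\hat\mu-\nu|\le C\sqrt{\nu\log K/N_0}=o(\nu).$$
Then $\|D\|\le1+o(1)$ and, entrywise,
$$\mu(D-1)^2\le D^2(\mu-\hat\mu)^2/\hat\mu\le Ct_0/N_0.$$
Row $y$ of $A_j$ has squared norm at most $\omega^2\mu(y)$. Therefore
$$\|(D-I)A_j\|_F^2\le C\omega^2Kt_0/N_0=o(K/n).$$

Lemma 1 gives $\mathrm{Var}\,\bar\mu(y)\le C\mu(y)/N_0$. By Markov's inequality, with probability $1-o(1)$,
$$\|u\|^2\le K\sqrt{\log K}/n=o(\sqrt{K/n}).$$
Substituting these bounds in (5) completes the proof. ∎

### C. Two covariance lemmas

**Lemma 6.** *Fix $R$, and let $0<|j|,|k|\le R$. For a stretch of length $N$, the array $N\,\mathbb E[\Delta_j(y_1,y_2)\Delta_k(y_3,y_4)]$ is a linear combination of arrays*
$$F(y_1,y_3)F'(y_2,y_4)\quad\text{and}\quad F(y_1,y_4)F'(y_2,y_3),$$
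*with $\|F\|,\|F'\|\le C$ and with coefficients of absolute sum at most $C_R$. In particular, for unit vectors $w,w'$,*
$$\mathbb E(w^\top\Delta_jw')^2\le C_R/N.\tag{6}$$
*Moreover, as block matrices,*
$$\frac NK\big(\mathbb E\Delta_j^\top\Delta_k\big)_{j,k}\preceq I_{2R}\otimes\big((1+o(1))I+b\Psi\Psi^\top\big).\tag{7}$$

*Proof.* Let $u_x$ and $G_x$ be the first and second moments of $\xi_0$ given $X_0=x$. Since $f_x\le B\mu$, we have $u_xu_x^\top\preceq G_x\preceq BG$. The array equals
$$\frac1N\sum_{s,t}\mathrm{Cov}\big(\xi_s(y_1)\xi_{s+j}(y_2),\ \xi_t(y_3)\xi_{t+k}(y_4)\big).$$

Condition on the hidden chain. No time occurs three times, and coincidences occur only between the two pairs. So the joint moment has one of the two stated forms. Each of $F,F'$ is some $G_x$ if its two times coincide, and some $u_xu_{x'}^\top$ otherwise. The product of the means is a mixture of terms with two rank one factors. For $|s-t|>2R$ only such terms occur, and by Lemma 1 their coefficients in the covariance have absolute sum at most $C\rho^{|s-t|-2R}$. Summing over $s,t$ proves the first claim, and (6) follows.

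Now set $y_1=y_3$ and sum over this index, and contract $y_2,y_4$ with unit vectors $w,w'$. Terms of the second form are bounded. So are terms of the first form in which $F$ has rank one. Only the joint moments with $s=t$ remain, giving
$$N\,w^\top\mathbb E[\Delta_j^\top\Delta_k]w'=\mathbb E\big[\|\xi_0\|^2\langle\xi_j,w\rangle\langle\xi_k,w'\rangle\big]+O(1).$$

In (N), replacing the observations at distinct times by independent ones changes the right side by $O(\omega K)=o(K)$. It then equals $\mathrm{tr}(G)\,w^\top Gw'+o(K)$ if $j=k$, and $o(K)$ otherwise. This gives (7) with $b=0$.

In (U), $\|\xi_0\|^2=K-1$. Up to $o(1)$, the blocks on the left of (7) are $G$ on the diagonal and $A_{k-j}$ off it. The off-diagonal part has norm at most $b$, and its range lies in that of $I_{2R}\otimes\Psi$. ∎

Fix a design. A *word* is a product of $\ell$ matrices, each either a *mean factor* $\sqrt{n/K}\tilde A_j$ or a *noise factor* $\sqrt{n/K}\Delta_j^{(i)}$, with no stretch $i$ used twice. Two words are *aligned* if they use the same stretches in the same order.

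**Lemma 7.** *Let $w,w'$ be words, let $F_0,F_1$ be deterministic matrices of norm at most one, and put $E=\mathbb E\,\mathrm{tr}(F_0wF_1w'^\top)$.*

1. *$E=O(1)$, unless the words are aligned and have no mean factor.*
2. *If $F_1$ has rank one, then $E=O(1/K)$, unless the words are aligned and, in each of them, all noise factors precede all mean factors.*
3. *If $F_0$ and $F_1$ have rank one and some noise factor is present, then $E=O(1/K)$.*

*Proof.* We have $E=0$ unless both words use the same set of stretches, say of size $p$. Mean factors have bounded norm and rank, so the case $p=0$ is immediate. Let $p\ge1$.

Around the trace, the $2p$ noise factors are separated by $2p$ deterministic matrices, possibly identities, which we call corners. Label them $c_0,\dots,c_p$ along $w$ and $c'_0,\dots,c'_p$ along $w'$. Here $c_0=c_0'$ contains $F_0$, and $c_p=c_p'$ contains $F_1$.

Apply Lemma 6 to each stretch, recalling that $n/N=O(1)$. If a stretch comes $k$th in $w$ and $l$th in $w'$, each resulting term links $\{c_{k-1},c_k\}$ to $\{c'_{l-1},c'_l\}$ in one of the two possible ways. The corners are thus joined into loops. So $E$ is a combination, with bounded total weight, of terms equal to $K^{-p}$ times a product of one trace per loop. Each trace is $O(K)$, and it is $O(1)$ if the loop contains a matrix of bounded rank.

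Every loop contains one of $c_0,\dots,c_p$, so there are at most $p+1$ loops. Terms with at most $p$ loops satisfy all three bounds.

Suppose there are $p+1$ loops, and label each by the index of the corner $c_k$ it contains. The labels of $c'_0,\dots,c'_p$ go from $0$ to $p$ in $p$ steps of size one. Hence $c'_k$ has label $k$, and the words are aligned. In part 1, a mean factor makes one trace $O(1)$. In part 2, a mean factor preceding a noise factor lies in a different loop from $F_1$, so two traces are $O(1)$. In part 3, $F_0$ and $F_1$ lie in different loops. ∎

### D. Proof of Proposition 1

*Choice of the design.* Let $\mathcal W(H)=(I-\Sigma)\mathcal T(H)(I-\Sigma)$. By (4), $\mathcal W(\Sigma)=\Sigma-\Sigma^2$. Hence $\mathcal W^p(\Sigma)$ decays geometrically, and by telescoping $\sum_{p\ge0}\mathcal W^p(\Sigma^2)=\Sigma$. Choose, in this order:

- $\vartheta>1$ with $\sum_p\vartheta^p\mathcal W^p(\Sigma^2)\preceq\Sigma+\eta I$;
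- $\beta$ with $1/(1-2\beta)<\vartheta$, and $\kappa=\kappa_0\beta$;
- $\ell\ge1$ with $\vartheta^\ell\,\mathrm{tr}\,\mathcal W^\ell(\Sigma^2)\le\eta\kappa$;
- $M>\ell$ with $M/((1-2\beta)(M-\ell))<\vartheta$.

For large $K$ we then have $(n/N)^p\le\vartheta^p(M)_p$ for all $p\le\ell$. Put $W_0=\Sigma$, and $W_j=a_j^\top(I-\Sigma)$ for $j\ne0$.

Given a reduced parameter $a'$, define $S_0=\Sigma$ and $S_{k+1}=\sum_{0<|j|\le R}a_j'S_kW_j$. By (4), each $S_k$ tends to $\Sigma$ as $R\to\infty$ and $a'\to a$. Choose $R$ and $\mathcal U$ so that, for $a'\in\mathcal U$,
$$\|S_\ell-\Sigma\|_F^2\le\eta,\qquad\sum_{p=0}^\ell\vartheta^p\mathcal W^p(S_{\ell-p}^\top S_{\ell-p})\preceq\Sigma+2\eta I.\tag{8}$$

*Moments of $\Phi$.* Write $\mathcal M_i=\bar{\mathcal M}+\mathcal Z_i$, where $\bar{\mathcal M}=\mathbb E\mathcal M_i$. Lemma 4 gives $\bar{\mathcal M}^k(\Psi\Sigma)=\Psi S_k+o(1)$ in Frobenius norm. For deterministic $U$, (7) and (6) give
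$$\mathbb E[\mathcal Z_i(U)^\top\mathcal Z_i(U)]\preceq\frac nN\,\mathcal W\big((1+o(1))U^\top U+bU^\top\Psi\Psi^\top U\big),$$
$$\mathbb E\|\Psi^\top\mathcal Z_i(U)\|_F^2=O(1/K)\|U\|_F^2 .$$
Iterate these bounds using independence. By the second one, the term in $b$ matters only at the first step. Thus $U_p=\mathcal Z_1\cdots\mathcal Z_p(U)$ satisfies
$$\frac{\mathbb E[U_p^\top U_p]}{(M)_p}\preceq\vartheta^p\mathcal W^p\big(U^\top U+bU^\top\Psi\Psi^\top U\big)+o(1)\|U\|_F^2\,I.\tag{9}$$

Expand $\Phi$ into products of $\bar{\mathcal M}$ and the $\mathcal Z_i$. A product containing $p$ of the $\mathcal Z_i$ has coefficient $1/(M)_p$. Each product is a sum of boundedly many maps $U\mapsto wUW$, with $w$ a word and $W$ a fixed matrix. Lemma 7 therefore applies to all the cross terms.

By part 1 of that lemma, only the squares of the pure noise products contribute more than $O(1)$ to $\mathbb E\|\Phi\|_F^2$. Sum (9) over $U=U'\Sigma$, with $U'$ in the standard basis of $\mathbb R^{K\times d}$. This gives
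$$\mathbb E\|\Phi\|_F^2\le K\vartheta^\ell\,\mathrm{tr}\,\mathcal W^\ell(\Sigma^2)+o(K)\le(\eta\kappa+o(1))K.\tag{10}$$

Let $\hat U=\Phi(\Psi)$ and $H=\hat U^\top\hat U$. By part 2, only the squares of the terms $\mathcal Z_{i_1}\cdots\mathcal Z_{i_p}\bar{\mathcal M}^{\ell-p}(\Psi\Sigma)$ contribute more than $o(1)$ to $\mathbb EH$. By (8) and (9), for large $K$,
$$\mathbb EH\preceq(1+b)(\Sigma+3\eta I).\tag{11}$$
By part 3, $\mathbb E\|\Psi^\top\hat U-S_\ell\|_F^2\to0$.

*From $\hat U$ to $V_0$.* The matrix $\hat U$ cannot be computed, but its columns lie close to $V_0$. Indeed, the discarded singular values of $\Phi$ have squares at most $\|\Phi\|_F^2/(\kappa K)$. So (10) gives
$$\mathbb E\|(I-\Pi_{V_0})\hat U\|_F^2\le d\eta+o(1).$$
Writing $\check U=\Pi_{V_0}\hat U$, we get $\Psi^\top\check U=\Sigma+\Xi$ with $\mathbb E\|\Xi\|_F^2\le C\eta$. Since $\check U^\top\check U\preceq H$, for every $\epsilon>0$ we have $\check U(H+\epsilon I)^{-1}\check U^\top\preceq\Pi_{V_0}$. Therefore
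$$\hat\Sigma\succeq(\Sigma+\Xi)(H+\epsilon I)^{-1}(\Sigma+\Xi)^\top.\tag{12}$$

By Markov's inequality, $\|\Xi\|\le\lambda/2$ and $\|H\|\le1/(4\alpha)$ hold with probability at least $1-C(\alpha+\eta/\lambda^2)$. Letting $\epsilon\to0$ in (12) proves part 3.

For parts 1 and 2, take $\epsilon=\eta^{1/6}$ and let $\Sigma'=\Sigma(H+\epsilon I)^{-1}\Sigma$. The right side of (12) differs from $\Sigma'$ by at most $C\sqrt\eta/\epsilon$ in mean norm, and both have norm at most $1/\epsilon$. As $\mathcal G$ is monotone on the semidefinite cone,
$$\mathbb E\hat\Sigma\succeq\mathbb E\Sigma'-C\epsilon I,\qquad\mathbb E\mathcal G(\hat\Sigma)\ge\mathbb E\mathcal G(\Sigma')-C\epsilon.$$

The maps $H\mapsto H^{-1}$ and $H\mapsto H^{-1}\otimes H^{-1}$ are convex for the semidefinite order on positive definite matrices [20]. For the second, after a congruence the quadratic Taylor coefficient in a symmetric direction $F$ is $F^2\otimes I+F\otimes F+I\otimes F^2\succeq0$.

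Now $\mathcal G(\Sigma')$ is the sum over $j\ge1$ of the quadratic form $(H+\epsilon I)^{-1}\otimes(H+\epsilon I)^{-1}$ evaluated at $\Sigma a_j\Sigma$. So Jensen's inequality lets us replace $H$ by $\mathbb EH$ in both lower bounds. By (11),
$$\Sigma(\mathbb EH+\epsilon I)^{-1}\Sigma\succeq(1+b)^{-1}\Sigma(\Sigma+4\epsilon I)^{-1}\Sigma,$$
and the right side is within $4\epsilon$ of $\Sigma/(1+b)$. ∎

### E. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Condition on $V_i$. Put $F_i=\Pi_{V_i}\tilde A_j\Pi_{V_i}$ and $\Delta=\Pi_{V_i}\Delta_j\Pi_{V_i}$. Let $\Pi$ project onto the row space of $F_i$, which has dimension at most $J$. By (6),
$$\mathbb E\|\Delta\|_F^2\le C_jk_i^2/N_i,\qquad\mathbb E\|\Delta\Pi\|_F^2\le C_jk_i/N_i.$$

Let $k=\lfloor k_i/4\rfloor$, so that $k+1-J\ge k_i/8$. Weyl's inequality for singular values gives
$$\|(I-\Pi_{V_{i+1}})(F_i+\Delta)\|\le s_{k+1}(F_i+\Delta)\le s_{k+1-J}(\Delta)\le\sqrt{8/k_i}\,\|\Delta\|_F.$$
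Since $F_i=(F_i+\Delta)\Pi-\Delta\Pi$, it follows that $\mathbb E\|(I-\Pi_{V_{i+1}})F_i\|_F^2\le C_jk_i/N_i$. The same holds with the projection on the right. Hence $\mathbb E\|F_i-F_{i+1}\|_F^2\le C_jk_i/N_i$.

The increments $F_i-F_{i+1}$ are orthogonal because the spaces are nested. It remains to note that $\sum_ik_i/N_i\le C\kappa K/(\beta n)$. ∎

*Proof of Theorem 1.* Choose $R_0$ with $\sum_{j>R_0}C_0^2\rho^{2j}\le\eta$, and then $\kappa_0$ with $\kappa_0\sum_{j\le R_0}C_j\le\eta$. Apply Proposition 1 at every $a\in\mathcal A$. Shrink each neighbourhood so that on it $\mathcal G$ varies by at most $\eta$ on $\{0\preceq H\preceq I\}$, and $\Sigma(a')\preceq\Sigma(a)+\eta I$. Finitely many neighbourhoods cover $\mathcal A$. Their designs form our list.

Take any model in the class, and the design of a neighbourhood containing its reduced parameter. With $\mathcal G$ and $\Sigma$ now those of this model, Proposition 1 gives
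$$\frac nK\sum_{j\ge1}\mathbb E\|A_j-\Pi_{V_0}A_j\Pi_{V_0}\|_F^2=\mathcal G(I)-\mathbb E\mathcal G(\hat\Sigma)\le\mathcal G(I)-\frac{\mathcal G(\Sigma)}{(1+b)^2}+C\eta^{1/6}.$$

Keep the terms $j\le R_0$. Replacing $A_j$ by $\tilde A_j$ costs $o(1)$. Replacing $V_0$ by $V_j'$ costs at most $\eta$ in total, by Proposition 2 and Pythagoras' theorem. Enlarging $V_j'$ to $\hat V$ can only reduce the error.

By (6), the last stretch satisfies $(n/K)\|\Pi_{\hat V}\Delta_j\Pi_{\hat V}\|_F^2\to0$ in probability. The final projection onto a ball containing $A_j$ does not increase the loss, and makes it bounded. The lags $j>R_0$ add at most $\eta$. As $\eta$ was arbitrary, the theorem follows with $c_0=(1+b)^{-2}$.

The computation consists of counting pairs, followed by $O(\log K)$ products and singular value decompositions of matrices of size $O(K)$. ∎

### F. Proofs of Proposition 3 and Theorem 2

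*Upper bound in Proposition 3.* Here $\xi_t=\sqrt K(e_{Y_t}-\mu)$, so that $g_x(Y_t)=\langle m_x,\xi_t\rangle$. Given $\Psi$, let the row vectors $\nu_t$ and $\nu_t^+$ be the laws of $X_t$ given $Y_{1:t-1}$ and given $Y_{1:t}$. Then
$$\nu_t^+(x)=\frac{\nu_t(x)(1+g_x(Y_t))}{1+\sum_{x'}\nu_t(x')g_{x'}(Y_t)},\qquad\nu_t-\pi=\sum_{j=1}^{t-1}(\nu_{t-j}^+-\nu_{t-j})\bar Q^j .$$
These formulae first give $\nu_t-\pi=O(\gamma_K)$. Since $\sum_x\pi_xg_x=0$, they then give $\nu_t^+(x)-\nu_t(x)=\pi_xg_x(Y_t)+O(\gamma_K^2)$. So the predictive density of $Y_t$ is $p_t=(1+\sqrt Kh_t)/K$, where, in Euclidean norm,
$$h_t=\sum_x\nu_t(x)m_x=\sum_{j=1}^{t-1}A_j^\top\xi_{t-j}+O(\gamma_K^2\zeta).$$
The remainder is $o(\zeta^2)$.

Fix $R$. For $t>R$ put
$$\hat h_t=\sum_{j=1}^R\mathbb E[A_j\mid Y_{1:t-R-1}]^\top\xi_{t-j},$$
and put $\hat h_t=0$ otherwise. Let $q_t=(1+\sqrt K\hat h_t)/K$. By (1), $\hat h_t\perp\mathbf 1$ and $\sqrt K\|\hat h_t\|_\infty\le R\gamma_K^2$. Thus $q_t$ is a density depending only on past observations, and both $Kp_t$ and $Kq_t$ tend uniformly to one.

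The mutual information is at most the mean divergence to any law not depending on $\Psi$. Therefore
$$\mathrm I(\Psi;Y_{1:n(c)})\le\sum_t\mathbb E\,\mathsf{KL}(p_t,q_t)\le\big(\tfrac12+o(1)\big)\sum_t\mathbb E\|h_t-\hat h_t\|^2 .$$

Given $\Psi$ and $Y_{1:t-R-1}$, the law of $Y_{t-R:t-1}$ is at most $(1+\gamma_K)^R$ times the i.i.d. uniform law. Under that law the $\xi_{t-j}$ are independent and centred, with covariance at most $I$. The lags beyond $R$ contribute at most $\sum_{j>R}\|A_j\|_F\le C\rho^R\zeta^2$ in $L^2$. Hence, for $t>R$,
$$\mathbb E\|h_t-\hat h_t\|^2\le\zeta^4\Big\{e_K\big((t-R-1)\zeta^4/K\big)+C\rho^R+o(1)\Big\}.$$
The first $R$ terms are $o(1)$. Sum over $t\le n(c)$, let $K\to\infty$, and then let $R\to\infty$.

*Lower bound in Proposition 3.* Apply Proposition 1 in class (N) at $a=\sqrt c\,a^\circ$, with $\eta$ and $\kappa_0$ small. Replace $V_0$ by its projection onto $\mathbf 1^\perp$, enlarged within $\mathbf 1^\perp$ to dimension $k=\lceil d\kappa K\rceil$. This can only increase $\hat\Sigma$, so $\mathbb E\hat\Sigma\succeq\Sigma_c-C\eta^{1/6}I$.

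For a fixed $k$-dimensional $V\subset\mathbf 1^\perp$ and a uniform isometry $\Psi$ into $\mathbf 1^\perp$, the variable $\det(I-\Psi^\top\Pi_V\Psi)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{K-k-i}2,\frac k2)$ variables, $i=1,\dots,d$ [21, Section 8.4]. Put $w=(K-k-d-1)/2$. Our prior has density at most 2 with respect to the uniform law, so under the prior
$$\log\mathbb E\det(I-\Psi^\top\Pi_V\Psi)^{-w}\le\log2+\sum_{i=1}^d\log\frac{\mathrm B(\frac{d+1-i}2,\frac k2)}{\mathrm B(\frac{K-k-i}2,\frac k2)}\le\frac{dK}2\,\mathsf h(d\kappa)+o(K).$$
Here $\mathsf h$ is the binary entropy, and we used Stirling's formula.

The Donsker–Varadhan inequality states that $\mathsf{KL}(P,P')\ge\mathbb E_P\varphi-\log\mathbb E_{P'}e^\varphi$. Apply it to the posterior and the prior, with $\varphi=-w\log\det(I-\hat\Sigma)$. By convexity of $-\log\det$,
$$\mathrm I(\Psi;Y_{1:n(c)})\ge-w\log\det(I-\Sigma_c+C\eta^{1/6}I)-\frac{dK}2\,\mathsf h(d\kappa)-o(K).$$
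Let $K\to\infty$, and then $\eta,\kappa_0\to0$. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and the continuity in Lemma 3. It also gives $\limsup e_K(s)\le v(s)$ for every $s>0$.

The functions $e_K$ are nonincreasing and uniformly bounded. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a nonincreasing function $e\le v$. Proposition 3 and Lemma 3 give
$$0\le\int_0^{c'}(v-e)=O(1/c')\qquad\text{as }c'\to\infty.$$
Thus $e=v$ almost everywhere. Since $e$ is monotone and $v$ is continuous, $e=v$ on $(0,\infty)$. So $e_K(c)\to v(c)$, and the Bayes risk for $\mathcal L$ tends to $c\,v(c)$. The minimax risk is at least the Bayes risk. ∎

### G. Proofs of Lemma 5 and Theorem 3

*Proof of Lemma 5.* Let $Q_2=Q\otimes Q$, $\pi_2=\pi\otimes\pi$ and $h(x,x')=z_x^\top\Omega z_{x'}$, which has mean zero under $\pi_2$. Then $\Gamma_n(\Omega)=\pi_2^\top(\mathrm{diag}(1+h)Q_2)^n\mathbf 1$.

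For small $h$ this matrix has a simple eigenvalue $\lambda(h)$ near one, analytic in $h$. The rest of its spectrum lies in a fixed smaller disc. Hence $|\Gamma_n|\le C|\lambda(h)|^n$.

The eigenvector of mean one is $w=\mathbf 1+\sum_{j\ge0}Q_2^jh+O(\|h\|^2)$. Taking means in $\lambda w=(1+h)Q_2w$ gives
$$\lambda(h)=1+\sum_{j\ge1}\mathbb E[h(X_0,X_0')h(X_j,X_j')]+O(\|h\|^3)=1+\tfrac12\mathrm{tr}\big(\Omega^\top\mathcal T^\circ(\Omega)\big)+O(\|\Omega\|_F^3).$$
The bound follows, with locally uniform constants. ∎

*Proof of Theorem 3, part 2.* Use the prior of Section VI for each shape. Let $\Lambda_\Psi$ be the likelihood ratio with respect to $\mathbb P_0$, and $\Lambda$ its prior mean. Conditioning on the two hidden chains gives
$$\mathbb E_0\Lambda_\Psi\Lambda_{\Psi'}=\Gamma_n(\zeta^2\Omega),\qquad\Omega=\Psi^\top\Psi'.$$

For independent uniform isometries into $\mathbf 1^\perp$, the matrix $\Omega$ has density proportional to $\det(I-\Omega^\top\Omega)^{(K-2d-2)/2}$ on $\{\|\Omega\|<1\}$ [22, Chapter 7]. Integrating over a ball of radius $K^{-1/2}$ bounds the normalising constant, so this density is at most
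$$CK^{d^2/2}\exp\{-(K-2d-2)\|\Omega\|_F^2/2\}.$$
Lemma 5 bounds $\Gamma_n(\zeta^2\Omega)$ by $C\exp\{(\tau+o(1))K\|\Omega\|_F^2/2\}$. Since $\max_{\mathcal C}\tau<1$, we obtain $\mathbb E_0\Lambda^2\le C$ uniformly on $\mathcal C$.

Choose $k$ shapes whose transition matrices are distinct up to relabelling. Let $\epsilon$ be less than half their minimal distance. The $k$ events $\{\|\hat Q-Q_i\|\le\epsilon\}$ are disjoint, so one of them has $\mathbb P_0$-probability at most $1/k$. By Cauchy–Schwarz, its probability under the corresponding mixture is at most $\sqrt{C/k}$. Take $k\ge C/\alpha^2$. ∎

*Proof of Theorem 3, part 1.* Fix a shape in $\mathcal C$. The coordinates of $z$ span the centred functions on the state space, and $Q$ is invertible, so $a_1^\circ$ is invertible.

By part 3 of Proposition 1 with $\eta$ small, $\hat\Sigma\succeq c_1I$ with probability at least $1-\alpha/4$, where $c_1>0$ does not depend on $\kappa_0$. On this event the $d$th singular value of $\sqrt{n/K}\,\Pi_{V_0}A_1\Pi_{V_0}$ is bounded below. For $\kappa_0$ small, Proposition 2 and Lemma 4 give the same with $V_1'$ in place of $V_0$, outside a further event of probability $\alpha/4$. Hence the $d$th singular value of $\Pi_{V_1'}\Psi$ is bounded below.

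Cover $\mathcal C$ by finitely many neighbourhoods, and build $\hat V$ from their designs with $R_0=1$. Lemma 4 and the invertibility of $a_1$ give $\|(D-I)\Psi\|\to0$. So, with probability at least $1-\alpha/2-o(1)$, the $d$ singular values of $\Pi_{\hat V}D\Psi$ lie in a fixed interval $[c_2,2]$ with $c_2>0$. Condition on such a $\hat V$.

Let $h_t$ be the coordinates of $\xi_t$ in an orthonormal basis of $\hat V$, and put $\tilde h_t=(1,(h_t-\mathbb Eh_t)/\zeta)$. The conditional means of $\tilde h_t$ are $w_x=(1,\Pi_{\hat V}D\Psi z_x)$. They form a matrix $W$ of full column rank, and $(Q,W)$ ranges over a fixed compact set of such pairs.

On the last stretch, the empirical means of $h_t$, $h_t\otimes h_{t+1}$, $h_t\otimes h_{t+2}$ and $h_t\otimes h_{t+1}\otimes h_{t+2}$ have variance $O(1/n)$. As in Lemma 6, this uses only mixing and bounded conditional second moments. So the tensor $\mathsf P=\mathbb E[\tilde h_0\otimes\tilde h_1\otimes\tilde h_2]$ is estimated with error at most $Cn^{-1/2}\zeta^{-3}$, with probability at least $1-\alpha/2$.

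We finish with the inversion of [3]. Contracting the middle index of $\mathsf P$ with a vector $y$ gives
$$\mathsf P_y=W\,\mathrm{diag}(\pi)Q\,\mathrm{diag}(W^\top y)\,QW^\top.$$
Let $e$ be the first coordinate vector, and let $+$ denote the pseudo-inverse. On the range of $W$, the matrix $\mathsf P_y\mathsf P_e^+$ has eigenvalues $\langle w_x,y\rangle$, with eigenvectors not depending on $y$. Choosing one $y$ with distinct eigenvalues recovers these eigenvectors, and hence $W$ up to relabelling. Contracting the last index of $\mathsf P$ with $e$ gives $W\mathrm{diag}(\pi)QW^\top$, and hence $Q$.

These operations are locally Lipschitz on the compact set of possible tensors, so $Q$ is a Lipschitz function of $\mathsf P$ there. Minimum distance estimation therefore has the stated rate. The minimisation is in bounded dimension, so a grid of mesh $n^{-1/2}$ performs it in polynomial time. ∎

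### H. Proof of Theorem 4

Let $z_x\in\mathbb R^{K_0}$ be the vectors $m_x$ of the base model. They are orthogonal to $\mathbf 1$. For two maps $\sigma,\sigma'$, let $N_{ii'}$ count the letters they send to $i$ and $i'$ respectively. Put
$$\Omega=(K_0/K)N-\mathbf 1\mathbf 1^\top/K_0.$$
Then $\langle m_x,m'_{x'}\rangle=z_x^\top\Omega z_{x'}$, so the likelihood ratios satisfy $\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=\Gamma_n(\Omega)$.

*Part 1.* With $g_x=Kf_x-1$, the expansion
$$\Lambda_\sigma=\sum_{S\subset\{1,\dots,n\}}\mathbb E_X\prod_{t\in S}g_{X_t}(Y_t)$$
is the orthogonal Hoeffding decomposition under $\mathbb P_0$. Write $\Gamma_n(w\Omega)=\sum_kc_k(\Omega)w^k$. The projection of $d\bar{\mathbb P}/d\mathbb P_0$ onto statistics of degree at most $\gamma K$ then has squared norm $\mathbb E\sum_{k\le\gamma K}c_k(\Omega)$, where $\sigma,\sigma'$ are independent and uniform. By Cauchy–Schwarz it suffices to bound this quantity.

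A table $N$ has probability $((K/K_0)!)^{2K_0}/(K!\prod N_{ii'}!)$. Fix a small $\epsilon>0$. By Stirling's formula, $\mathbb P(\|\Omega\|_F>\epsilon)\le e^{-c_\epsilon K}$ for some $c_\epsilon>0$ and large $K$. Also by Stirling's formula, each value with $\|\Omega\|_F\le\epsilon$ has probability at most
$$CK^{-(K_0-1)^2/2}\exp\{-K(\tfrac12-C\epsilon)\|\Omega\|_F^2\}.$$

For such values, Lemma 5 and Cauchy's estimate on the circle $|w|=1+\epsilon$ give
$$\sum_k|c_k(\Omega)|\le C\epsilon^{-1}\exp\{K(\tfrac\tau2+C\epsilon)\|\Omega\|_F^2\}.$$
The values of $\Omega$ lie in a translate of a lattice of dimension $(K_0-1)^2$ and mesh of order $1/K$. Since $\tau<1$, for small $\epsilon$ their total contribution is a bounded Gaussian Riemann sum.

For the other values, $\Omega$ is still bounded. Cauchy's estimate on $|w|=\sqrt\gamma$ gives, for small $\gamma$,
$$\sum_{k\le\gamma K}|c_k(\Omega)|\le CK\exp\{\gamma K(C+\tfrac12\log(1/\gamma))\}.$$
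This is $o(e^{c_\epsilon K})$ once $\gamma$ is small enough.

*Part 2.* Let $k=\lceil2\log_2(1/\delta)\rceil$, $\lambda=1-1/k$ and $Q=\lambda I+(1-\lambda)\mathbf 1\pi^\top$. The rare state always emits $+1$. The other state emits signs of mean $-\delta/(1-\delta)$, so the letter frequencies are uniform. Then
$$\tau=2c\Big(\frac\delta{1-\delta}\Big)^2\frac{\lambda^2}{1-\lambda^2}\le8c\,\delta^2k.$$

A block of $k$ base symbols is all $+1$ with probability $P\ge\delta\lambda^{k-1}\ge\delta/e$. For independent uniform signs this probability is $P_0\le\delta^2$. Let $\mathsf D$ be the divergence rate of the base model from independent uniform signs. Subadditivity of entropy and data processing give, for small $\delta$,
$$\mathsf D\ge k^{-1}P\big(\log(P/P_0)-1\big)\ge c_1\delta,$$
with $c_1>0$ universal. Take $c=2/(c_1\delta)$, so that $\tau=O(\delta\log(1/\delta))$.

By the Shannon–McMillan theorem, $K^{-1}\log\Lambda_\sigma\to c\mathsf D\ge2$ in $\mathbb P_\sigma$-probability. Under $\mathbb P_0$, a union bound gives $\mathbb P_0(\max_{\sigma'}\Lambda_{\sigma'}\ge e^K)\le(2/e)^K$. This yields the test.

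Finally, here $\|\Omega\|_F=|\langle\sigma,\sigma'\rangle|/K$. When this is at most a small $\epsilon$, Lemma 5 gives $\mathbb E_\sigma\Lambda_{\sigma'}=\Gamma_n(\Omega)\le Ce^{CK\epsilon^2}$. Choose $\epsilon$ with $C\epsilon^2<1-\log2$. The same union bound shows that, with $\mathbb P_\sigma$-probability tending to one, all such $\sigma'$ have $\Lambda_{\sigma'}<e^K<\Lambda_\sigma$. None of them is then the maximiser. ∎
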